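# Sharp Exponents of Undetected Attack Power in Event-Triggered Dynamic Watermarking of Stable Full-Row-Rank Gaussian Plants

Claude

*Autonomous unpublished manuscript*

**Abstract**—An event-triggered sensor conveys information through its packets and its silences, and an attacker may forge both. This paper determines, up to a factor $N^{o(1)}$, how much attack power can stay undetected after $N$ samples under send-on-delta communication and a private Gaussian actuator watermark. The plant is linear, Gaussian, partially observed and open-loop stable, its transfer matrix has full row rank on the unit circle, and the nominal control depends only on received data. Firstly, it is shown that no detector can exclude attack power of order $N^{-1/2}$ on the network, or, if the attack-free loop is mean-square bounded, of order $N^{-1/4}$ in the sensor. Secondly, finite sample tests are designed that attain both exponents against arbitrary causal attacks, for every fixed positive definite watermark covariance. In particular, they force the asymptotic power of undetected attacks to zero. Finally, a soft version of the trigger is shown to restore the exponent $1/2$ against attacks in the sensor.

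## I. Introduction

Networked control systems (NCSs) with wireless sensors must be protected against false data while transmitting as little as possible. Dynamic watermarking serves the first goal, and event-triggered communication (ETC) serves the second.

Dynamic watermarking adds a private random signal to the control input [1]. For time-triggered communication (TTC), Satchidanandan and Kumar [2] proved for several classes of linear plants that any attack passing two tests has zero asymptotic power. Zero-power guarantees for general and time-varying linear plants were obtained for generalized replay attacks (GRAs) [3], [4], and finite sample tests were given in [5].

For ETC, Du, Zhang, Li, Fei and Zhou [6] observed that the send-on-delta trigger invalidates the conventional tests. They moved the watermark to the sensor as a shared key, and bounded the asymptotic power of undetected GRAs by a positive constant. Their attacks leave the packet times unchanged. Attacks on the triggering decisions have been studied for passive detectors [7], [8], and the sensitivity of threshold sampling to small perturbations is known in signal processing [9]. To our knowledge, it has not been asked how accurately a watermark can verify the triggering decisions themselves.

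This leads to three questions:

1. Can an actuator watermark force zero attack power when packets may be altered, dropped and inserted?
2. How much power can be hidden in $N$ samples, and does it matter whether the attacker acts before or after the trigger?
3. If the trigger weakens security, can it be repaired?

**Table I. Guarantees for undetected attacks, each under the assumptions of its source**

| Refs. | Communication | Attacks | Attack power |
|---|---|---|---|
| [2] | TTC | arbitrary | asymptotically zero |
| [3], [4] | TTC | GRAs | asymptotically zero |
| [6] | send-on-delta | GRAs, times intact | asymptotically bounded |
| This paper | send-on-delta | arbitrary, on the network | $N^{-1/2+o(1)}$ |
| This paper | send-on-delta | arbitrary, in the sensor | $N^{-1/4+o(1)}$ |
| This paper | soft send-on-delta | arbitrary, in the sensor | $N^{-1/2+o(1)}$ |

We answer these questions for stable Gaussian plants with full row rank on the unit circle, whose nominal control depends only on received data. Table I gives a comparison. There are three contributions:

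1. Two attacks are constructed that no detector can reliably detect. They have power of order $N^{-1/2}$ on the network and, for mean-square bounded loops, $N^{-1/4}$ in the sensor.
2. Tests with matching exponents are designed. They need no key at the sensor and no model of the attack.
3. A soft trigger with the same holding-error bound is shown to recover the exponent $1/2$ of TTC.

Section II states the model and the lower bounds. Section III presents the tests and the soft trigger. Section IV gives an example, Section V concludes, and the appendices contain the proofs.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $t_+=\max(t,0)$. Sums and maxima over $k$ run from $1$ to $N$. The positive constants $K$ and $c$ may change from line to line and do not depend on $N$. In the upper bounds, they and all $o(1)$ terms are also independent of the attack and the controller.

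## II. Problem Formulation

### A. NCSs with Send-on-Delta Communication and Actuator Watermark

Consider the plant
$$x(k+1)=Ax(k)+B\big(u_c(k)+d(k)\big)+w(k),\qquad y(k)=Cx(k)+v(k)\in\mathbb R^p. \tag{1}$$
The watermark $d$ and the noises $w,v$ are mutually independent, i.i.d., zero-mean Gaussian sequences with covariances $\mathcal E_d>0$, $\mathcal E_w\ge0$ and $\mathcal E_v>0$. The following is assumed throughout.

**Assumption 1.** $A$ is Schur stable, and $G(\zeta)=C(\zeta I-A)^{-1}B$ has full row rank for all $|\zeta|=1$.

*1) Trigger:* For a fixed threshold $\delta=\Delta^2>0$, the honest decision and held value are
$$\gamma(k)=\mathbf 1\{\|y(k)-\bar y(k-1)\|^2>\delta\},\qquad \bar y(k)=\gamma(k)y(k)+(1-\gamma(k))\bar y(k-1). \tag{2}$$

*2) Receiver and controller:* The receiver sees a *record* $(\gamma_a(k),z(k))$. Here $\gamma_a(k)=1$ means that a packet with value $z(k)$ arrives. Otherwise $\gamma_a(k)=0$ and $z(k)=z(k-1)$. The nominal control $u_c(k)$ is any measurable function of the record up to time $k$.

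For $k\le0$, the plant is stationary with $u_c=0$, and every sample is delivered unaltered.

*3) Attacks:* Without attack, $(\gamma_a,z)=(\gamma,\bar y)$. An attacker knows the model and the controller, has private randomness $\xi$ independent of $(d,w,v)$, and does not observe $d$.

- In a *sensor attack*, $(\gamma_a(k),z(k))$ is any measurable function of $\xi$ and $\{y(j)\}_{j\le k}$.
- In a *network attack*, it is any measurable function of $\xi$ and $\{\gamma(j),\bar y(j)\}_{j\le k}$.

Both may alter, drop and insert packets, and every network attack is a sensor attack. The attack power is
$$\mathcal A(N)=\frac1N\sum_k\|a(k)\|^2,\qquad a(k)=z(k)-\bar y(k),$$
where $\bar y$ is computed by (2) from the actual output of the attacked loop.

**Definition 1.** A detector decides whether to alarm from $d$ and the record up to time $N$. Fix $\alpha\in(0,1/2)$ and a class of attacks. The *minimax undetected power* $\pi_N$ is the infimum of all $t$ for which some detector has false alarm probability at most $\alpha$ and satisfies
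$$\mathbb P(\text{no alarm},\ \mathcal A(N)>t)\le\alpha$$
for every attack in the class. We write $\pi_N^{\rm sen}$ and $\pi_N^{\rm net}$ for the two classes.

*Remark 1.* The form of the controller follows [2]. It excludes estimators that are themselves driven by $d$, such as the one used with the conventional scheme in [6]. Under TTC, $\pi_N$ has exact order $N^{-1/2}$. This baseline is an elementary finite sample form of the argument in [2], and is verified in Appendix B.

### B. Limitations of Every Detector

**Theorem 1.** For all large $N$:

i) If $\sup_k\mathbb E\|x(k)\|^2<\infty$ without attack, then $\pi_N^{\rm sen}\ge cN^{-1/4}$.

ii) For every controller, $\pi_N^{\rm net}\ge cN^{-1/2}$.

*Proof:* See Appendix A. ∎

*Remark 2.* The attack in i) adds white noise of amplitude $\eta$ before the trigger. By the usual square-root law [10], this is undetectable when $\eta^2$ is a small multiple of $N^{-1/2}$. However, it changes a fraction at least $c\eta$ of the decisions, and each change causes an error of order $\Delta$. Encrypting packets after the trigger does not help, because the attack acts only as a change in $v$. The moment condition holds whenever $u_c$ is bounded.

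## III. New Event-Triggered Dynamic Watermarking Tests

### A. Design of the Tests

*1) A private copy of the output:* Write $y=s+\mu$. Here $\mu(k)=\sum_{j=1}^{k-1}CA^{k-1-j}Bu_c(j)$ is known from the record, and $s$ is the stationary response to $(d,w,v)$. Let $\Phi$ be the spectral density of $s$. The stationary Kalman predictor gives
$$s(k)=\sum_{j\ge1}F_js(k-j)+e(k),\qquad \sum_j\|F_j\|<\infty .$$
The innovation $e(k)$ is nondegenerate Gaussian and independent of $\mathcal F_{k-1}$, where $\mathcal F_k=\sigma(\xi,\ s(j):j\le k)$. By induction, $y$, $\gamma$, $\bar y$ and the record are adapted to $(\mathcal F_k)$.

The detector forms
$$\tilde y=\mu+\Phi\,(G\mathcal E_dG^*)^{-1}G\,d. \tag{3}$$
This two-sided filter has exponentially decaying coefficients by Assumption 1. Future values of $d$ can be drawn in advance.

**Lemma 1.** Under every attack, $n=\tilde y-y$ is a zero-mean stationary Gaussian process with known, bounded spectral density, and it is independent of $\mathcal F_\infty$.

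*Proof:* See Appendix B. ∎

Put $b=y-z$, which vanishes for $k\le0$. The detector observes $\tilde b=\tilde y-z=b+n$.

*2) Ideal tests:* Let $\tau_k$ be the last reception time before $k$, and set
$$\epsilon(k)=y(k)-y(\tau_k),\qquad \gamma^\circ(k)=\mathbf 1\{\|\epsilon(k)\|^2>\delta\}.$$
The following quantities vanish without attack:
$$P=\sum_k\gamma_a(k)\|b(k)\|^2,\qquad D=\sum_k\frac{\gamma^\circ(k)-\gamma_a(k)}{k-\tau_k}, \tag{4}$$
$$M=\sum_k\big|\|\epsilon(k)\|^2-\delta\big|\,|\gamma^\circ(k)-\gamma_a(k)|.$$
Here $P$ measures false values, $M$ weighs each wrong decision by its margin, and $D$ will expose drops. Considering the two values of $\gamma_a(k)$ gives
$$M=\sum_k(1-\gamma_a(k))\big(\|b(k)-b(\tau_k)\|^2-\delta\big)+\sum_k\big(\delta-\|\epsilon(k)\|^2\big)_+. \tag{5}$$

*3) Computable tests:* The only terms of (4) and (5) that are not polynomial in $b$ have the form $f(\epsilon(k))$ with $f$ bounded. To handle them, decompose
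$$\epsilon(k)=h(k)+\theta(k)+e(k),$$
where
$$h(k)=\mu(k)+\sum_{j\ge1}F_j\big(z(k-j)-\mu(k-j)\big)-z(k-1),\qquad \theta(k)=\sum_{j\ge1}F_jb(k-j)-b(\tau_k).$$
The vector $h(k)$ is known from the record. The vector $\theta(k)$ is hidden, but it is bounded without attack because the trigger keeps $\|b\|\le\Delta$.

Let $g_f(t)=\mathbb Ef(t+e(k))$, and let $m$ be the least even integer with $m!\ge N$. Then $m=o(\ln N)$, so $K^m=N^{o(1)}$. Obtain $M_m$ and $D_m$ from (5) and (4) by replacing each $f(\epsilon(k))$ with the Taylor polynomial of degree $m-1$ of $g_f(h(k)+\cdot)$ at zero, evaluated at $\theta(k)$. The remainder is monitored through
$$R=\frac1{\sqrt{m!}}\sum_k\big(\theta(k)^T\theta(k)\big)^{m/2}.$$

For a polynomial $Q$ in $(b(1),\dots,b(N))$ whose coefficients are known from the record, define
$$\hat Q=\mathbb E'\,Q(\tilde b+\mathrm i\,n'). \tag{6}$$
Here $\mathrm i^2=-1$, $n'$ is an independent copy of $n$, and $\mathbb E'$ averages over $n'$ only. Thus $\hat Q$ is an explicit real polynomial in $\tilde b$. Combining polynomial approximation with such Hermite estimators is a technique from functional estimation [11], [12].

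Fix $\kappa\in(0,1/8)$, and put $\vartheta_N=N^{1/2+\kappa}$ and $L=\lceil\ln^2N\rceil$. Choose $K_1$ so that $\mathbb P(\max_k\|n(k)\|>\frac12K_1\sqrt{\ln N})\le1/N$ for large $N$. The alarm event is $\Xi_N=\Xi_{1,N}\cup\Xi_{2,N}$, where
$$\Xi_{1,N}=\Big\{\max_k(k-\tau_k)>L\ \text{ or }\ \max_k\|\tilde b(k)\|>K_1\sqrt{\ln N}\Big\},$$
$$\Xi_{2,N}=\big\{\max(\hat R,\hat P,\hat M_m,\hat D_m)>\vartheta_N\big\}. \tag{7}$$

### B. False Alarm and Security Property Analysis

The computable tests track the ideal ones under every attack.

**Lemma 2.** Outside an event of probability at most $N^{-2\kappa+o(1)}$, the event $\neg\Xi_{1,N}$ implies
$$|\hat R-R|,\ |\hat P-P|\le\tfrac14\vartheta_N,\qquad |\hat M_m-M|,\ |\hat D_m-D|\le\tfrac12\vartheta_N+K^mR .$$

*Proof:* See Appendix B. ∎

The ideal tests in turn control the attack power. Let $W=\sum_k|\gamma^\circ(k)-\gamma_a(k)|$.

**Lemma 3.** For large $N$, outside an event of probability at most $KN^{-2\kappa}$, the event $\neg\Xi_{1,N}$ implies:

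i) $N\mathcal A(N)\le K(LP+M+W+\vartheta_N)$;

ii) $W\le N^{1/4}M+KN^{3/4}$;

iii) for a network attack, $W\le KL^4(P+D_++\vartheta_N)$.

*Proof:* See Appendix C. ∎

**Theorem 2.** Under Assumption 1, there is $N_0$, independent of the attack and the controller, such that for $N\ge N_0$:

i) Without attack, $\mathbb P(\Xi_N)\le N^{-\kappa}$.

ii) For every sensor attack, $\mathbb P(\neg\Xi_N,\ \mathcal A(N)>N^{-1/4+2\kappa})\le N^{-\kappa}$.

iii) For every network attack, $\mathbb P(\neg\Xi_N,\ \mathcal A(N)>N^{-1/2+2\kappa})\le N^{-\kappa}$.

Consequently,
$$\pi_N^{\rm net}=N^{-1/2+o(1)},$$
and, if the attack-free state is mean-square bounded,
$$\pi_N^{\rm sen}=N^{-1/4+o(1)}.$$

*Proof:* See Appendix D. ∎

*Remark 3.* Run the tests at $N=2^j$, $j\ge1$. By the Borel–Cantelli lemma, there are almost surely finitely many false alarms. By the same lemma and the monotonicity of $N\mathcal A(N)$, every attack satisfies $\mathcal A(N)\to0$ almost surely on the event of finitely many alarms. Hence, under Assumption 1, a positive bound like that of [6] is not inherent to ETC, even when packet times are forged.

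### C. Design and Security Property of a Soft Trigger

The exponent $1/4$ is caused by the jump in (2). Let $\Pi$ be the projection onto the ball $\{\|t\|\le\Delta\}$. Keep the triggering condition, but transmit and hold
$$\bar y(k)=y(k)-\Pi\big(y(k)-\bar y(k-1)\big). \tag{8}$$
This is the play operator of hysteresis theory [13]. The held value is still constant during silence, and still satisfies $\|y(k)-\bar y(k)\|\le\Delta$.

**Theorem 3.** Under Assumption 1, with the trigger (8) and attack power measured against its output,
$$cN^{-1/2}\le\pi_N^{\rm sen}\le N^{-1/2+o(1)}$$
for all large $N$.

*Proof:* See Appendix E. ∎

## IV. Example

Take $A=0$, $B=C=1$, $\mathcal E_w=0$, $\mathcal E_d=\mathcal E_v$ and $u_c=0$, so that $y(k)=d(k-1)+v(k)$. Then (3) gives $\tilde y(k)=2d(k-1)$. Its error $n(k)=d(k-1)-v(k)$ is independent of everything the sensor sees.

The attack in Appendix A has an integer parameter $r$ and multiplies the measurement noise variance by $\sec(\pi/2r)$. For both $(N,r)=(10^6,70)$ and $(N,r)=(10^{10},700)$, the bound (9) shows that it raises the alarm probability of any detector by less than $0.09$. From the first case to the second, the added noise power falls by a factor of about $100$. The coefficient $1/r$ in the bound (10) on altered decisions falls only by a factor of $10$. These figures are analytical, and no experiments were performed.

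## V. Conclusion

For stable Gaussian plants with full row rank on the unit circle, an actuator watermark can verify both the packets and the silences of a send-on-delta sensor. For mean-square bounded loops controlled from received data, the optimal exponent is $1/2$ against the network and $1/4$ against the sensor. A soft trigger removes this gap.

The $o(1)$ terms decay slowly, so the results concern exponents rather than practical thresholds. Unlike the scheme of [6], the actuator watermark has a control cost, although its covariance may be any fixed positive definite matrix. Unstable or underactuated plants, including the pendulum of [6], are not covered, and the transmission rate of (8) remains to be studied.

## Appendix

Two facts are used repeatedly.

**(F1)** There is $q_0>0$ such that $v(k)$, and likewise $e(k)$, avoids any two given balls of radius $2\Delta+2$ with probability at least $q_0$. Indeed, its density is bounded below on a fixed ball whose volume is three times that of one such ball.

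**(F2)** A sum of $N$ martingale differences with bounded variances exceeds $t$ in absolute value with probability at most $KN/t^2$.

### A. Proof of Theorem 1

Fix $\beta>0$ with $4\beta<1-2\alpha$. Suppose an attack changes the law of the detector's data by at most $\beta$ in total variation, and has $\mathcal A(N)\ge t$ with probability at least $1-3\beta$. Every detector with false alarm probability at most $\alpha$ then has
$$\mathbb P(\text{no alarm},\ \mathcal A(N)\ge t)\ge1-\alpha-4\beta>\alpha .$$
Hence $\pi_N\ge t$. Below, $\chi(k)=Cx(k)-z(k-1)$, and constants may depend on $\beta$.

**i)** Let $r\ge2$ be an integer, $\eta^2=\sec(\pi/2r)-1$, and $\xi(k)\sim\mathcal N(0,\mathcal E_v)$ i.i.d. The attacker runs the honest trigger on $y(k)+\eta\xi(k)$. The state and the record are then those of the attack-free loop with $v$ replaced by $v+\eta\xi$ from time $1$ on. The relative entropy of this replacement is at most $pN\eta^4/4$, so Pinsker's inequality bounds the total variation by
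$$\eta^2\sqrt{pN/8}. \tag{9}$$
This is at most $\beta$ for $r=\lceil KN^{1/4}\rceil$.

Condition on $d$, $w$ and $\{v(j),\xi(j)\}_{j<k}$. Then $\gamma_a(k)=f(v(k)+\eta\xi(k))$ for an indicator function $f$, while $\gamma(k)$ depends only on $v(k)$. Let $q(k)$ be the conditional probability that $\gamma_a(k)=1$.

We use the rotation argument of [14]. Take independent $X,X'\sim\mathcal N(0,(1+\eta^2)\mathcal E_v)$ and set
$$X_j=X\cos\frac{j\pi}{2r}+X'\sin\frac{j\pi}{2r}.$$
Then $X_0$ and $X_r$ are independent. Each pair $(X_{j-1},X_j)$ has the law of $(v(k)+\eta\xi(k),\,v(k)+\eta\xi')$, where $\xi'$ is an independent copy of $\xi(k)$. Two union bounds give, conditionally,
$$2q(k)(1-q(k))\le r\,\mathbb P\big(f(X_0)\ne f(X_1)\big)\le2r\,\mathbb P\big(\gamma_a(k)\ne\gamma(k)\big).$$
Thus
$$\mathbb P\big(\gamma_a(k)\ne\gamma(k)\mid\text{past}\big)\ge q(k)(1-q(k))/r. \tag{10}$$

Without attack, $\sup_k\mathbb E\|\chi(k)\|^2<\infty$, because $\|\bar y-y\|\le\Delta$. By Markov's inequality and (9), with probability at least $1-2\beta$ under attack, at least half of the instants have $\|\chi(k)\|\le K$. At these instants $q(k)(1-q(k))\ge c$. By (10) and (F2), at least $cN^{3/4}$ decisions differ with probability at least $1-3\beta$.

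When the decisions differ, one of $z,\bar y$ is unchanged and the other jumps by more than $\Delta$. Then $\|a(k)\|^2+\|a(k-1)\|^2\ge\delta/2$. Summing gives $\mathcal A(N)\ge cN^{-1/4}$.

**ii)** Independent noise on the packets would be exposed by consecutive values closer than $\Delta$. We therefore change the perturbation only at large jumps.

Fix a vector $\ell$ with $\|\ell\|=\eta=cN^{-1/4}$. Let $\psi:\mathbb R^p\to[0,1]$ be 1-Lipschitz, equal to $1$ for $\|t\|\le\Delta+1$ and to $0$ for $\|t\|\ge\Delta+2$. Start from a uniform sign $\sigma(0)$, and put $t(k)=y(k)-z(k-1)$. With probability $\psi(t(k))$ keep $\sigma(k)=\sigma(k-1)$, and otherwise draw a fresh uniform sign.

The attacker forwards every packet with $\sigma(k)\ell$ added. At silent instants $\|t(k)\|\le\Delta+\eta$, so the sign is kept without knowledge of $y(k)$. This is therefore a network attack. From the first packet on, $\|a(k)\|=\eta$. By (F1), $\mathcal A(N)\ge\eta^2/2$ with probability tending to one.

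Consider an auxiliary loop with the same sign rule, whose record is produced by the honest trigger applied to $y(k)+\sigma(k)\ell$. Up to the first packet, the decisions in the two loops can differ only if $|\|t(k)\|-\Delta|\le\eta$. By (F1) and the bounded density of $v(k)$, this has total probability at most $K\eta/q_0$. Afterwards, the two triggers test $t(k)+\sigma(k-1)\ell$ and $t(k)+\sigma(k)\ell$. These are equal unless $\|t(k)\|>\Delta+1$, in which case both fire. So the loops coincide with probability at least $1-K\eta$.

The auxiliary loop is the attack-free loop driven by $v'(k)=v(k)+\sigma(k)\ell$. Let $\mathcal H_k$ be generated by $d$, $w$, $\{v(j)\}_{j\le0}$ and $v'(1),\dots,v'(k)$. Put $\lambda_k=\mathbb E[\sigma(k)\mid\mathcal H_k]$, so $\lambda_0=0$. Let $\varphi$ be the density of $v(k)$.

Given $\mathcal H_{k-1}$, both $\lambda=\lambda_{k-1}$ and $\chi=\chi(k)$ are known. The conditional density of $(v'(k),\sigma(k))$ at $(t,\pm1)$ is
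$$f_\pm(t)=\tfrac12\varphi(t\mp\ell)\big[1\pm\lambda\psi(t+\chi\mp\ell)\big].$$
Set $f=f_++f_-$ and $V(t)=Ke^{K\|t\|}$. Taylor's formula for $\varphi$ and the Lipschitz bound for $\psi$ give, uniformly in $\chi$,
$$|f-\varphi|\le(\eta^2+\eta|\lambda|)V\varphi,\qquad |f_+-f_--\lambda\psi(\cdot+\chi)\varphi|\le\eta V\varphi. \tag{11}$$
Also $f(t)\ge(1-\eta)\min_\pm\varphi(t\mp\ell)$, so $\varphi/f\le1+\eta V$. By (F1), $\int\psi(\cdot+\chi)^2\varphi\le1-q_0$. Hence
$$\mathbb E[\lambda_k^2\mid\mathcal H_{k-1}]=\int\frac{(f_+-f_-)^2}{f}\le(1-q_0)\lambda^2+K\eta|\lambda|+K\eta^2\le\Big(1-\frac{q_0}2\Big)\lambda^2+K\eta^2 .$$
Thus $\mathbb E\lambda_k^2\le K\eta^2$ for all $k$. By the chain rule and (11), the relative entropy with respect to the attack-free loop is at most
$$\sum_k\mathbb E\int\frac{(f-\varphi)^2}{\varphi}\le KN\eta^4 .$$
The total variation for the actual attack is therefore at most $K\eta+K\eta^2\sqrt N$. This is at most $\beta$ for small $c$ and large $N$. ∎

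### B. Proofs of Lemmas 1 and 2

*Lemma 1.* This is a frequency-domain form of the projection step in [2]. The cross-spectrum of $\tilde y-\mu$ with $s$ is
$$\Phi(G\mathcal E_dG^*)^{-1}G\mathcal E_dG^*=\Phi .$$
So $n=(\tilde y-\mu)-s$ is uncorrelated with $s$ at all lags. The two processes are jointly Gaussian, and $\xi$ is independent of the pair. Hence $n$ is independent of $(s,\xi)$. Its spectral density $\Phi(G\mathcal E_dG^*)^{-1}\Phi-\Phi$ is bounded by Assumption 1. ∎

*Lemma 2.* **Step 1: smoothing.** Let $f$ be bounded or Lipschitz, so that $\sup_t\operatorname{Var}f(t+e(k))<\infty$. The variables
$$f(\epsilon(k))-g_f(h(k)+\theta(k))$$
are martingale differences with bounded variances. They remain so after multiplication by the predictable weights $1/(k-\tau_k)$. By (F2), the resulting sums are at most $\vartheta_N/4$ in absolute value, except with probability $KN^{-2\kappa}$.

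**Step 2: Taylor expansion.** Let $\varphi_e$ be the density of $e=e(k)$. For a multi-index $\nu$ with $|\nu|=j\ge1$, the Hermite polynomial $H_\nu=(-1)^j\partial^\nu\varphi_e/\varphi_e$ has mean zero and $L^2$ norm at most $K^j\sqrt{j!}$. Hence
$$|\partial^\nu g_f(t)|=\big|\mathbb E[(f(t+e)-g_f(t))H_\nu(e)]\big|\le K^j\sqrt{j!}\qquad\text{for all }t .$$
Since $j!/\nu!\le p^j$, the Taylor coefficients of degree $j$ are at most $K^j/\sqrt{j!}$. The remainder at $\theta(k)$ is at most $K^m\|\theta(k)\|^m/\sqrt{m!}$. With Step 1,
$$|M_m-M|,\ |D_m-D|\le\tfrac14\vartheta_N+K^mR. \tag{12}$$

**Step 3: estimation.** Condition on $\mathcal F_\infty$. By Lemma 1, this fixes $b$ and the record without changing the law of $n$. The law of $n+\mathrm in'$ is invariant under multiplication by unit complex numbers, so every nonconstant monomial in it has mean zero. Therefore
$$\mathbb E[\hat Q\mid\mathcal F_\infty]=Q(b).$$

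Let $\Omega\in\mathcal F_\infty$ be the event that $k-\tau_k\le L$ and $\|b(k)\|\le2K_1\sqrt{\ln N}$ for all $k\le N$. Except with probability $1/N$, the event $\neg\Xi_{1,N}$ implies $\Omega$.

Each of $R,P,M_m,D_m$ is a sum of at most two expressions $Q=\sum_kQ_k((Tb)(k))$. Here $(Tb)(k)$ is $b(k)$, $b(k)-b(\tau_k)$ or $\theta(k)$. Each $Q_k$ has degree at most $m$, and its coefficients of degree $j\ge1$ are at most $K^j/\sqrt{j!}$. Thus, for $Z\in\mathbb C^p$,
$$\|\nabla Q_k(Z)\|^2\le Km\sum_{j<m}\frac{K^j\|Z\|^{2j}}{j!}.$$

On $\Omega$, the norms of the blocks of $T$ have row sums at most $K$ and column sums at most $KL$. Hence $\|\operatorname{Cov}(Tn)\|\le KL$. The row bound also shows that $Z_k=(T(b+n+\mathrm in'))(k)$ satisfies $\mathbb E\|Z_k\|^{2j}\le(K\ln N)^j$ for $j\le m$. The Gaussian Poincaré inequality and Jensen's inequality give
$$\operatorname{Var}(\hat Q\mid\mathcal F_\infty)\le KL\sum_k\mathbb E\|\nabla Q_k(Z_k)\|^2\le KLNm\sum_{j\le m}\frac{(K\ln N)^j}{j!}\le KLNm\Big(\frac{K\ln N}m\Big)^m .$$
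The last expression is $N^{1+o(1)}$ because $m=o(\ln N)$. By Chebyshev's inequality, on $\Omega$ all four estimation errors are at most $\vartheta_N/4$, except with probability $N^{-2\kappa+o(1)}$. Together with (12), this proves the lemma. ∎

*The TTC baseline.* Under TTC, $P=N\mathcal A(N)$. The Poincaré inequality gives $\operatorname{Var}(\hat P\mid\mathcal F_\infty)\le K(N+P)$. Thresholding $\hat P$ at a large multiple of $\sqrt N$ yields $\pi_N\le KN^{-1/2}$. White noise as in (9) gives the matching lower bound.

### C. Proof of Lemma 3

Each use of (F2) below is with $t=\vartheta_N$.

**i)** Let $y^\circ(k)=y(\tau_{k+1})$ be the true output at the latest reception. Every packet is held for at most $L+1$ instants, so
$$\sum_k\|z(k)-y^\circ(k)\|^2\le(L+1)P .$$
Put $U(k)=\mathbf 1\{y^\circ(k)\ne\bar y(k)\}$, and let $M(k)$ be the $k$th term of $M$. We have $\|y(k)-\bar y(k)\|^2\le\delta$ and
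$$\|y(k)-y^\circ(k)\|^2=(1-\gamma_a(k))\|\epsilon(k)\|^2\le\delta+M(k).$$
Hence $\|y^\circ(k)-\bar y(k)\|^2\le4\delta U(k)+2M(k)$.

It remains to bound $\sum_kU(k)$. Let $J(k)=\gamma(k)\gamma^\circ(k)$. If $\gamma_a(k)=\gamma^\circ(k)$, then either $U(k-1)=0$ or $J(k)=1$ suffices for $U(k)=0$. Thus
$$U(k)\le U(k-1)(1-J(k))+|\gamma^\circ(k)-\gamma_a(k)| .$$
Since $U(0)=0$, summing gives $U(N)+\sum_kU(k-1)J(k)\le W$. By (F1), $\mathbb E[J(k)\mid\mathcal F_{k-1}]\ge q_0$. So (F2) yields $\sum_kU(k)\le(W+\vartheta_N)/q_0$, which proves i).

**ii)** At most $N^{1/4}M$ wrong decisions have $|\|\epsilon(k)\|^2-\delta|>N^{-1/4}$. The opposite inequality has conditional probability at most $KN^{-1/4}$ given $\mathcal F_{k-1}$, because $e(k)$ has bounded density. By (F2), it holds at no more than $KN^{3/4}$ instants.

**iii)** Call $k$ an *insertion* if $(\gamma(k),\gamma_a(k))=(0,1)$, and a *drop* if $(\gamma(k),\gamma_a(k))=(1,0)$. Let $I$ be the number of insertions.

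*Insertions.* When $\gamma(k)=0$, a network attacker receives no new value. Whether it would insert a packet in that case, and the value $z'$ it would insert, are therefore $\mathcal F_{k-1}$-measurable. Put $\rho=1/\ln N$. Let $X_k$ indicate an insertion with $\|y(k)-z'\|\le\rho$, and let $Y_k$ indicate any other insertion. Then $\sum_kY_k\le P/\rho^2\le LP$.

Suppose the ball of radius $\rho$ about $z'$ meets the silent ball of radius $\Delta$ about $\bar y(k-1)$. Translate it by $3\rho$ towards $\bar y(k-1)$, in any direction if the centres coincide. For $4\rho\le\Delta$, the translate lies in the silent ball and is disjoint from the original ball.

For large $N$, this translation changes the conditional density of $y(k)$ by a factor of at most $2$ wherever $\|e(k)\|\le K\sqrt{\ln N}$. The remaining region has probability at most $1/N$. Hence
$$\mathbb E[X_k\mid\mathcal F_{k-1}]\le2\,\mathbb E[Y_k\mid\mathcal F_{k-1}]+1/N .$$
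This also holds if the balls do not meet, since then $X_k=0$. By (F2),
$$I\le3LP+1+\vartheta_N. \tag{13}$$

*Drops.* Split $\{1,\dots,N\}$ into the intervals on which $\tau_k$ is constant. Each has length at most $L$, and only its last instant can be a reception. Call an interval *regular* if neither the reception preceding it nor its last instant is an insertion. At most $2I$ intervals are irregular, and each contributes at least $-1$ to $D$.

In a regular interval, $\gamma^\circ=\gamma$ up to and including the first instant with $\gamma=1$. If the interval has no drop, it therefore contributes zero to both $D$ and $W$. Otherwise, its first drop, at some age $j=k-\tau_k$, contributes $1/j$ to $D$. The only possible negative term is $-1/j'$, from a closing reception at an age $j'$ with $j<j'\le L$. So the interval contributes at least $L^{-2}$.

Hence at most $L^2(D_++2I)$ regular intervals contain a drop, and
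$$W\le L\big(L^2(D_++2I)+2I\big).$$
Substituting (13) proves iii). ∎

### D. Proof of Theorem 2

Without attack, $\|b(k)\|\le\Delta$, so (F1) gives $\mathbb P(\Xi_{1,N})\le N(1-q_0)^L+1/N$ for large $N$. Moreover, $P=M=D=0$ and
$$R\le NK^m/\sqrt{m!}\le N^{1/2+o(1)}.$$
Lemma 2 now proves i).

Under attack, suppose there is no alarm and exclude the exceptional events of Lemmas 2 and 3. Their total probability is at most $N^{-\kappa}$ for large $N$. Lemma 2 gives first $R,P\le2\vartheta_N$, and then $M,D_+\le N^{1/2+\kappa+o(1)}$.

Parts i) and ii) of Lemma 3 give $N\mathcal A(N)\le N^{3/4+\kappa+o(1)}$. For network attacks, parts i) and iii) give $N\mathcal A(N)\le N^{1/2+\kappa+o(1)}$. This proves ii) and iii). Since $\kappa$ is arbitrary, Theorem 1 yields the two exponents. ∎

### E. Proof of Theorem 3

*Upper bound.* The point $z^\circ(k)=y(k)-\Pi(y(k)-z(k-1))$ minimizes
$$t\mapsto\|y(k)-t\|^2+2\Delta\|t-z(k-1)\| .$$
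The minimum is $f(y(k)-z(k-1))$, where $f(t)=\|t\|^2$ for $\|t\|\le\Delta$ and $f(t)=2\Delta\|t\|-\delta$ otherwise. By strong convexity,
$$S:=\sum_k\Big(\|b(k)\|^2+2\Delta\|z(k)-z(k-1)\|-f(y(k)-z(k-1))\Big)\ge\sum_k\|z(k)-z^\circ(k)\|^2 .$$
Without attack, $S=0$ and $\|b\|\le\Delta$.

Redefine $\theta(k)=\sum_{j\ge1}F_jb(k-j)$, so that $y(k)-z(k-1)=h(k)+\theta(k)+e(k)$. Form $S_m$ and $R$ as in Section III-A, and use only $\hat S_m$ and $\hat R$ in (7). Since $f$ is Lipschitz, the proof of Lemma 2 applies to $S$. As in Appendix D, the false alarm probability tends to zero. Outside an event of uniformly vanishing probability, no alarm implies $S\le N^{1/2+\kappa+o(1)}$.

Next,
$$a(k)=z(k)-z^\circ(k)+\Pi(y(k)-\bar y(k-1))-\Pi(y(k)-z(k-1)).$$
The map $\Pi$ is 1-Lipschitz, and its range has diameter $2\Delta$. On $\{\|t\|\ge2\Delta\}$ it is $\frac12$-Lipschitz, being half the projection onto the ball of radius $2\Delta$.

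Set $\omega(k)=\frac12$ if $y(k)$ is at least $2\Delta$ from both $\bar y(k-1)$ and $z(k-1)$, and $\omega(k)=1$ otherwise. Put $a'(k)=\min(\|a(k)\|,4\Delta)$. Then
$$\|a(k)\|\le\|z(k)-z^\circ(k)\|+\omega(k)a'(k-1).$$
By (F1), $\mathbb E[\omega(k)^2\mid\mathcal F_{k-1}]\le1-\frac34q_0$. Minkowski's inequality and (F2) give, except with probability $KN^{-2\kappa}$,
$$\sqrt{N\mathcal A(N)}\le\sqrt S+\sqrt{(1-\tfrac34q_0)N\mathcal A(N)+\vartheta_N}.$$
Thus $N\mathcal A(N)\le K(S+\vartheta_N)$. Since $\kappa$ is arbitrary, the upper bound follows.

*Lower bound.* Run (8) on $y(k)+\eta\xi(k)$, with $\eta$ and $\xi$ as in Appendix A, part i). The bound (9) is unchanged.

Given the past, take two independent draws of $\xi(k)$. With probability at least $c$, they differ by at least $1$ and, by (F1), both perturbed outputs are at least $2\Delta$ from $z(k-1)$. The two resulting values of $z(k)$ then differ by at least $\eta/2$, so one of them is at least $\eta/4$ from $\bar y(k)$. Hence $\mathbb P(\|a(k)\|\ge\eta/4\mid\text{past})\ge c$.

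By (F2), $\mathcal A(N)\ge c\eta^2\ge cN^{-1/2}$ with probability tending to one. The reduction at the start of Appendix A completes the proof. ∎
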